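\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A maximum principle for linear viscoelastic FrBD friction models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romano, Aamo, \AA slund, and Frisk recently showed that \emph{Friction with Bristle Dynamics} (FrBD) models with Generalized Maxwell (GM) or Generalized Kelvin-Voigt (GKV) rheology are bounded and passive for all positive parameters. This letter gives a simpler, self-contained proof. In suitable coordinates, both models are averaging systems, so that boundedness reduces to checking the sign of the derivative of the largest coordinate. As in the original result, boundedness assumes that the regularized absolute value dominates the ordinary one. The bound is explicit, and requires only that the friction coefficient stay bounded along the continuous velocity input. Passivity follows from the power inequality of the bristle. The accompanying tracking theorem for a robotic arm is also proved directly, under the usual relation between the inertia and Coriolis terms.
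\end{abstract}

\section{Introduction}

Two basic requirements on a dynamic friction model are that its states remain bounded and that it generate no energy. For models with a single bristle state, the first has a one-line explanation: the deflection cannot grow once the elastic force exceeds the largest friction level. This is the classical bound for the LuGre model \cite{LuGre}, and it carries over to the first-order \emph{Friction with Bristle Dynamics} (FrBD) model \cite[Lemma III.1]{FrBD}.

In \cite{Source}, Romano, Aamo, \AA slund, and Frisk constructed FrBD models of arbitrary order from Generalized Maxwell (GM) and Generalized Kelvin-Voigt (GKV) elements. Their main result is that these models are well-posed, bounded, and passive \cite[Theorem 3.1, Lemmas 3.2 and 3.3]{Source}. From it, they deduce a tracking theorem for a robotic arm \cite[Theorem 4.1]{Source}. Distributed versions are studied in \cite{Rolling,Hyperbolic,Drilling}.

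The delicate property is boundedness, because the frictional dissipation may vanish with the velocity. The proof in \cite{Source} starts from an exact dissipation identity for each rheology and estimates the supplied power by the square root of the energy. It then uses the supremum of the velocity to put the viscous and frictional losses on a common scale, and concludes by coercivity of a quadratic form and a differential inequality. For tracking, both the strict passivity of the arm and the final convergence argument are taken from \cite{CanudasKelly}.

This letter shows that the one-line explanation remains valid at every order. After a linear change of variables, each state of either model is pulled towards other states or towards the steady-state friction force. The largest one therefore cannot grow beyond the friction level. This sign check treats both rheologies at once and replaces the whole chain of energy estimates. It also gives an explicit bound, which covers unbounded velocities when the friction coefficient is bounded. All four statements of \cite{Source} are proved below for both models. In the tracking theorem, the squared error is written as the difference of two monotone functions, so that no interconnection theorem, $L^2$ filtering lemma, or Barbalat-type argument is needed.

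The ingredients have the following origins. The maximum principle is standard for averaging dynamics \cite{Moreau,Bullo}; the contribution here is to recognize both friction models as such dynamics. The storage functions are those of \cite{Source}, and the passivity proof is a rearrangement of the classical energy calculation used there. The controller goes back to \cite{SlotineLi,CanudasKelly}, and the position term added to its Lyapunov function is due to Spong, Ortega, and Kelly \cite{SOK}.

\subsection*{Notation and preliminaries}

The index $i$ ranges over $\{1,\dots,n\}$, also in sums, and $j$ over $\{0,\dots,n\}$. For $y\in\mathbb{R}^{n+1}$, $\|y\|\triangleq\max_j|y_j|$.

Only two textbook facts about ordinary differential equations (ODEs) are used without proof \cite[Chapters II and IV]{Hartman}. First, a linear ODE with continuous coefficients and forcing has, for each initial condition (IC), a unique $C^1$ solution on the whole time interval. This solution is bounded if the interval, the coefficients, and the forcing are bounded. Second, an ODE whose right-hand side is continuous on $\mathbb{R}_{\geq0}\times\mathbb{R}^d$ has a maximal solution for each IC, and a maximal solution with a finite existence time is unbounded.

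The maximum principle is needed in the following form.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $y\in C^1([0,T];\mathbb{R}^{n+1})$ and $M\geq\|y(0)\|$. Suppose that $y_j(t)\dot y_j(t)\leq0$ whenever $|y_j(t)|=\|y(t)\|>M$. Then $\|y(t)\|\leq M$ on $[0,T]$.
\end{lemma}

\begin{proof}
Otherwise, for some small $\delta>0$, the maximum of $\|y(t)\|-\delta t$ exceeds $M$ and is attained at some $t^\star>0$. Choose $j$ with $|y_j(t^\star)|=\|y(t^\star)\|>M$. Then $|y_j(t)|-\delta t$ is also maximal at $t^\star$. Hence $|y_j|$ has derivative at least $\delta$ there, contrary to the hypothesis.
\end{proof}

\section{Model reformulation}\label{sec:model}

The models of \cite{Source} relate the relative velocity $v$, the bristle deflection $z$, and the force per unit normal load $f$ through
\begin{equation}\label{eq:slip}
\dot z=v-af,\qquad a(t)\triangleq\frac{|v(t)|_\varepsilon}{\mu(v(t))}\geq0.
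\end{equation}
Here, $\mu\in C^0(\mathbb{R};\mathbb{R}_{>0})$ is the friction coefficient, and $|\cdot|_\varepsilon\in C^0(\mathbb{R};\mathbb{R}_{\geq0})$ is the absolute value or a regularization of it, such as $\sqrt{v^2+\varepsilon}$.

The \textbf{FrBD$_{n+1}$-GM} model has state $x=(z,f_1,\dots,f_n)$ and couples \eqref{eq:slip} with
\begin{equation}\label{eq:GM}
f=\bar k_0z+\sum_if_i,\qquad \dot f_i=-\frac{f_i}{\tau_i}+\bar k_i\dot z.
\end{equation}
The \textbf{FrBD$_{n+1}$-GKV} model has state $x=(z,z_1,\dots,z_n)$ and couples \eqref{eq:slip} with
\begin{equation}\label{eq:GKV}
f=\bar k_0\Bigl(z-\sum_iz_i\Bigr),\qquad \bar c_i\dot z_i=f-\bar k_iz_i.
\end{equation}
The stiffnesses $\bar k_j$, relaxation times $\tau_i$, damping coefficients $\bar c_i$, and normal load $p$ are arbitrary positive constants.

For the GM model, take as coordinates the scaled displacements of the bristle and of the dashpots:
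\begin{equation}\label{eq:yGM}
y_0\triangleq\bar k_0z,\qquad y_i\triangleq\bar k_0\bigl(z-f_i/\bar k_i\bigr).
\end{equation}
Then $\bar k_0f_i=\bar k_i(y_0-y_i)$, and \eqref{eq:slip} and \eqref{eq:GM} give
\[
\dot y_0=\bar k_0(v-ay_0)-a\sum_i\bar k_0f_i,\qquad \dot y_i=\frac{\bar k_0f_i}{\bar k_i\tau_i}.
\]
For the GKV model, take the spring forces, which are rescalings of variables already used in \cite{Source,Drilling}:
\begin{equation}\label{eq:yGKV}
y_0\triangleq f,\qquad y_i\triangleq\bar k_iz_i.
\end{equation}
Then $\bar c_i\dot z_i=y_0-y_i$, and \eqref{eq:slip} and \eqref{eq:GKV} give
\[
\dot y_0=\bar k_0(v-ay_0)-\bar k_0\sum_i\dot z_i,\qquad \dot y_i=\bar k_i\dot z_i.
\]
Both maps $x\mapsto y$ are linear and invertible; in the second case, $z=\sum_jy_j/\bar k_j$. Each model is therefore equivalent to the averaging system
\begin{subequations}\label{eq:avg}
\begin{align}
\dot y_0&=\bar k_0(v-ay_0)+\sum_ib_i\,(y_i-y_0),\label{eq:avg0}\\
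\tau_i\dot y_i&=y_0-y_i,\label{eq:avgi}
\end{align}
\end{subequations}
with $b_i=a\bar k_i$ for GM, and with $b_i=\bar k_0/\bar c_i$ and $\tau_i=\bar c_i/\bar k_i$ for GKV. In either case, $b_i(t)\geq0$.

\section{Model properties}\label{sec:prop}

The statements of this section apply to both models.

\subsection{Well-posedness and steady-state solution}

\begin{theorem}[Well-posedness]\label{thm:wp}
Each input $v\in C^0([0,T];\mathbb{R})$ and each IC $x(0)\in\mathbb{R}^{n+1}$ determine exactly one solution $x\in C^1([0,T];\mathbb{R}^{n+1})$. The same holds with $\mathbb{R}_{\geq0}$ in place of $[0,T]$.
\end{theorem}

\begin{proof}
For a given input, \eqref{eq:avg} is a linear ODE with continuous coefficients and forcing.
\end{proof}

For constant $v$ with $|v|_\varepsilon>0$, the only equilibrium of \eqref{eq:avg} is $y_0=\dots=y_n=\mu(v)v/|v|_\varepsilon$. This common value is the steady-state force $f$.

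\subsection{Mathematical properties}

\subsubsection{Boundedness}

The bound can be read off the signs in \eqref{eq:avg}.

\begin{theorem}[Boundedness]\label{thm:bound}
Assume $|w|_\varepsilon\geq|w|$ for all $w\in\mathbb{R}$. Let $v\in C^0(\mathbb{R}_{\geq0};\mathbb{R})$ satisfy $\bar\mu\triangleq\sup_{t\geq0}\mu(v(t))<\infty$. Then, for every IC,
\begin{equation}\label{eq:bound}
\|y(t)\|\leq M\triangleq\max\{\|y(0)\|,\bar\mu\},\qquad t\geq0.
\end{equation}
In particular, $x$ and $f$ are bounded for every bounded continuous input, and for every continuous input if $\mu$ is bounded.
\end{theorem}

\begin{proof}
By assumption, $|v|\leq|v|_\varepsilon=a\mu(v)\leq aM$. Suppose that $y_j=\|y\|>M$ at some time. If $j\geq1$, then $\dot y_j\leq0$ by \eqref{eq:avgi}. If $j=0$, then $y_i-y_0\leq0$ and $v-ay_0\leq a(M-y_0)\leq0$, so $\dot y_0\leq0$ by \eqref{eq:avg0}. If instead $y_j=-\|y\|<-M$, the same argument with reversed signs gives $\dot y_j\geq0$. Lemma~\ref{lem:max}, applied on every $[0,T]$, yields \eqref{eq:bound}.

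The last assertion holds because $x$ and $f$ are linear in $y$, and $\mu$ is bounded on bounded sets.
\end{proof}

The case of bounded inputs is \cite[Lemma 3.2]{Source}. In physical variables, \eqref{eq:bound} gives $|z|\leq M/\bar k_0$ and $|f_i|\leq2M\bar k_i/\bar k_0$ for GM, and $|f|\leq M$ and $|z_i|\leq M/\bar k_i$ for GKV.

Without regularization, the level $\bar\mu$ cannot in general be lowered. Indeed, take a constant $v>0$ and $y_j(0)=L$ for all $j$, with $0\leq L<\mu(v)$. Then $\dot y_0(0)=\bar k_0v(1-L/\mu(v))>0$, so the solution leaves the box $\|y\|\leq L$.

\subsubsection{Passivity}

The storage function is the elastic energy
\begin{equation}\label{eq:V}
V(x)\triangleq\frac p2\begin{cases}
\bar k_0z^2+\sum_if_i^2/\bar k_i&\text{(GM)},\\[2pt]
f^2/\bar k_0+\sum_i\bar k_iz_i^2&\text{(GKV)},
\end{cases}
\end{equation}
a positive definite quadratic form in $x$. Since boundedness is already settled, the dissipation terms can be dropped as soon as they appear. Equations \eqref{eq:GM} and \eqref{eq:GKV} give, respectively,
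\begin{align*}
\dot V/p&=\bar k_0z\dot z+\sum_if_i\Bigl(\dot z-\frac{f_i}{\bar k_i\tau_i}\Bigr)\leq f\dot z,\\
\dot V/p&=f\Bigl(\dot z-\sum_i\dot z_i\Bigr)+\sum_i(f-\bar c_i\dot z_i)\dot z_i\leq f\dot z.
\end{align*}
Thus, the power inequality
\begin{equation}\label{eq:power}
\dot V\leq pf\dot z
\end{equation}
holds along every $C^1$ solution of the constitutive equations, whatever law drives $z$.

\begin{theorem}[Passivity]\label{thm:pass}
For every $v\in C^0([0,T];\mathbb{R})$, every IC, and every $t\in[0,T]$,
\[
V(x(t))-V(x(0))\leq\int_0^tpf(t')v(t')\,\mathrm{d}t'.
\]
That is, $v\mapsto pf$ is passive with storage function \eqref{eq:V}.
\end{theorem}

\begin{proof}
By \eqref{eq:slip}, $f\dot z=fv-af^2\leq fv$. Insert this in \eqref{eq:power} and integrate.
\end{proof}

\section{Control application to a robotic arm}\label{sec:control}

The one-degree-of-freedom arm of \cite{Source} obeys
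\begin{equation}\label{eq:arm}
m(q)\ddot q+c(q,\dot q)\dot q+\mathrm{g}(q)=U-rpf,
\end{equation}
where $r>0$, and $f$ is produced by either friction model with $v=\dot q$. The inertia, gravity, and Coriolis terms satisfy
\begin{equation}\label{eq:struct}
\begin{gathered}
m\in C^1(\mathbb{R};\mathbb{R}_{>0}),\qquad \mathrm{g}\in C^0(\mathbb{R};\mathbb{R}),\\
c(q,\dot q)=\tfrac12m'(q)\dot q.
\end{gathered}
\end{equation}
These conditions are implicit in \cite{Source}, where $c\dot q$ denotes the Coriolis and centripetal torque: for the kinetic energy $\frac12m(q)\dot q^2$, Lagrange's equation gives this torque as $\frac12m'(q)\dot q^2$. No uniform bounds on $m$ are assumed.

Given $q_{\mathrm{ref}}\in C^2(\mathbb{R}_{\geq0};\mathbb{R})$ and gains $\lambda,k_1,k_2>0$, set $\tilde q\triangleq q-q_{\mathrm{ref}}$ and $s\triangleq\dot{\tilde q}+\lambda\tilde q$. The controller and observer are
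\begin{subequations}\label{eq:ctrl}
\begin{align}
U&=-k_1s+rp\hat f+m(q)(\ddot q_{\mathrm{ref}}-\lambda\dot{\tilde q})\nonumber\\
&\quad+c(q,\dot q)(\dot q_{\mathrm{ref}}-\lambda\tilde q)+\mathrm{g}(q),\\
\dot{\hat z}&=\dot q-a\hat f-k_2s,
\end{align}
\end{subequations}
where $(\hat x,\hat f)$ obeys the same constitutive equations, \eqref{eq:GM} or \eqref{eq:GKV}, as $(x,f)$. By linearity, so does the error $(\tilde x,\tilde f)\triangleq(x-\hat x,f-\hat f)$. Substitution in \eqref{eq:arm} and \eqref{eq:slip} gives
\begin{equation}\label{eq:err}
m\dot s+cs=-k_1s-rp\tilde f,\qquad \dot{\tilde z}=k_2s-a\tilde f.
\end{equation}

\begin{theorem}[Tracking]\label{thm:track}
Under \eqref{eq:struct}, for either rheology and all ICs of the arm, the friction model, and the observer, the closed loop \eqref{eq:arm}, \eqref{eq:ctrl} has a solution. Every maximal solution is defined on $\mathbb{R}_{\geq0}$ and satisfies $\lim_{t\to\infty}\tilde q(t)=0$.
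\end{theorem}

\begin{proof}
The closed-loop vector field is continuous, so maximal solutions exist. Along any of them, consider the nonnegative functions
\[
W\triangleq\frac12m(q)s^2+\frac r{k_2}V(\tilde x),\qquad H\triangleq W+k_1\lambda\tilde q^2.
\]
Using $\dot m=2c$, \eqref{eq:err}, and \eqref{eq:power} for $\tilde x$,
\begin{align*}
\dot W&\leq-k_1s^2-rp\tilde fs+\frac{rp}{k_2}\tilde f(k_2s-a\tilde f)\leq-k_1s^2,\\
\dot H&\leq-k_1(\dot{\tilde q}+\lambda\tilde q)^2+2k_1\lambda\tilde q\dot{\tilde q}\leq-k_1\lambda^2\tilde q^2.
\end{align*}

Suppose that the existence time is finite. The inequality $H\leq H(0)$ bounds $\tilde q$, $\tilde x$, and $m(q)s^2$. Then $q$ is bounded, so $m(q)$ is bounded away from zero, and $s$ and $\dot q$ are bounded. Now \eqref{eq:avg} is a linear ODE with bounded coefficients and forcing on a bounded interval, so $x$ and $\hat x=x-\tilde x$ are bounded too. This contradicts maximality, and the solution is global.

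Being nonnegative and nonincreasing, $W$ and $H$ converge. Hence so does $\tilde q^2=(H-W)/(k_1\lambda)$. A positive limit would force $H\to-\infty$, so the limit is zero.
\end{proof}

Theorem~\ref{thm:track} contains \cite[Theorem 4.1]{Source} and its GKV counterpart, together with the global existence that the limit presupposes. It uses neither a bounded reference nor the condition $|\cdot|_\varepsilon\geq|\cdot|$.

\section{Conclusion}

The GM and GKV FrBD models are two instances of the averaging system \eqref{eq:avg}. When $|\cdot|_\varepsilon\geq|\cdot|$ and the friction coefficient stays bounded along the input, they are bounded for the same reason as the scalar LuGre model: the largest coordinate cannot grow above the friction level. Energy is then needed only through the power inequality \eqref{eq:power}. Applied to the bristle, this inequality gives passivity, and applied to the observer error, it gives tracking for an arm satisfying \eqref{eq:struct}.

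\end{document}
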